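# Checking the Labeler's Work: A Short Proof of the Strength of Weak Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amin et al. (2025) proved that a language model trained repeatedly on its own filtered outputs, together with labels from a source that is only occasionally correct, becomes accurate on nearly all of its training prompts. Their proof uses six lemmas, the last of which is a four-part induction. We give a proof that needs one short lemma and a counting argument. The lemma says that, with high probability, each round sends back to the labeler exactly the prompts it got wrong in the round before. Our argument does not need the two simplifying assumptions of the original analysis, and it removes a factor of $1/\beta$ from one term in the number of rounds, where $\beta$ is the accuracy of the labeler.

## 1 Introduction

Large language models (LLMs) are often trained on text written by earlier models. Without curation, this loop can degrade them (Shumailov et al., 2024). With curation, it can improve them substantially (Zelikman et al., 2022; Singh et al., 2024).

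How good does the curation have to be? Amin et al. (2025) showed that very little is needed. In each round of their algorithm, the model attempts every prompt and a noisy filter keeps some of the correct attempts. The prompts with no surviving attempt go to an outside labeler. Even if the labeler is right on only a $\beta>0$ fraction of its input, and never says which fraction, the model's accuracy tends to one.

We give a short proof of this theorem, organized around one identity:

> The prompts sent to the labeler in round $t+1$ are the prompts it mislabeled in round $t$.

As long as the identity has held, the history of every prompt is explicit, and it takes a few lines to see that the identity is likely to hold once more. The error bound then follows by adding up the weight of the wrong labels. Theorem 5 states the result, and Appendix A contains the whole proof.

**Connection to Boosting.** Like AdaBoost (Freund and Schapire, 1997), the algorithm concentrates a weak source of information on the examples that are still unsolved. The identity shows that its dynamics are simpler than AdaBoost's: a prompt leaves the labeler's workload as soon as it is labeled correctly, and it never returns.

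## 2 Related work

The model, the algorithm and the theorem are due to Amin et al. (2025), and theirs is the only earlier proof we know of. Several of our ingredients also come from it: the geometric decay of the labeler's workload, the geometric series that gives accuracy $\beta$ on a newly solved prompt, the union bound, and the cutoff after about $\log(2/\varepsilon)/\beta$ rounds. Section 6.1 explains what we do differently. We use none of their results in our proof.

**Model Collapse.** Gerstgrasser et al. (2024) study accumulating data as a defense against collapse, and Feng et al. (2025) study verification. Amin et al. (2026) consider mean estimation and PAC learning when natural and synthetic examples cannot be told apart.

**Self-Improving LLMs.** Training on filtered model outputs underlies STaR (Zelikman et al., 2022) and ReST$^{\mathrm{EM}}$ (Singh et al., 2024). Rajaraman et al. (2026) use a verifier and boosting to choose which prompts receive demonstrations. Their teacher is perfect and their concern is generalization, whereas here the teacher is weak and accuracy is measured on the training prompts.

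**Proof Techniques.** Following a process up to its first departure from an ideal run is a standard device, familiar from "identical-until-bad" arguments in cryptography (Bellare and Rogaway, 2006). Removing a fixed fraction of the remaining elements in each round is the usual analysis of greedy set cover (Johnson, 1974).

## 3 Preliminary Notation

**Datasets.** Let $\mathcal X$ be a set of prompts and $\mathcal Y$ a set of responses, or labels. A dataset $D$ gives a weight $D(x,y)\ge 0$ to each pair in $\mathcal X\times\mathcal Y$, with finitely many weights nonzero. In an unweighted dataset, each occurrence of a pair has weight one. The operation $\uplus$ adds weights, and $\lambda D$ multiplies them by $\lambda$. A prompt *appears* in $D$ if its labels have positive total weight.

**LLMs.** An LLM $g$ assigns to each prompt $x$ a distribution $g(x)$ on $\mathcal Y$, with probabilities $g(y\mid x)$. A function $q:\mathcal X\times\mathcal Y\to\{0,1\}$ measures quality. We call $y$ *correct* for $x$ if $q(x,y)=1$, and *wrong* otherwise. Logarithms are natural.

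## 4 Problem Setting

We work in the setting of Amin et al. (2025). Fix a set $P\subseteq\mathcal X$ of $n\ge1$ prompts.

### 4.1 Strong Learning

**Definition 1 (Strong Learner).** Given a dataset $D$, $\mathtt{learner}(D)$ is an LLM $g$ with
$$g(y\mid x)=\frac{D(x,y)}{\sum_{y'}D(x,y')}$$
for every prompt $x$ that appears in $D$.

### 4.2 Data Generation

**Definition 2 ($\gamma$-noisy Filter).** Given a list of responses to the prompts in $P$, $\mathtt{filter}_\gamma$ examines each entry independently. It rejects every wrong response, and it accepts each correct one with probability at least $\gamma$. It returns the unweighted dataset $S^+$ of accepted pairs and the set $P^-$ of prompts with no accepted response.

This is the filter that the original proof analyzes (see Appendix B). Repeated pairs in $S^+$ may be kept or merged, since we use only that an accepted pair has weight at least one.

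**Definition 3 ($\beta$-weak Labeler).** Given $Q\subseteq P$, $\mathtt{labeler}_\beta(Q)$ is an unweighted dataset containing one label for each prompt in $Q$. At least $\beta|Q|$ of these labels are correct.

### 4.3 Objective

The goal is an LLM $g$ with small error
$$\operatorname{err}(g)=\Pr_{x\sim P,\;y\sim g(x)}[q(x,y)=0],$$
where $x$ is uniform on $P$.

## 5 Algorithm

**Definition 4 (Generation).** The list $\mathtt{generate}(P;k,g)$ consists of $k$ independent draws from $g(x)$ for each $x\in P$.

**Algorithm 1** (Amin et al., 2025, Algorithm 2). The inputs are $P$, a weight $\alpha>0$, and positive integers $k$ and $T$. Start from $\mathcal D_0=\emptyset$ and any LLM $g_0$. For $t=1,\dots,T$:

1. $S_t=\mathtt{generate}(P;k,g_{t-1})$.
2. $(S_t^+,P_t^-)=\mathtt{filter}_\gamma(S_t)$.
3. $D_t=\mathtt{labeler}_\beta(P_t^-)$ and $\lambda_t=\alpha/|P_t^-|$.
4. $\mathcal D_t=\mathcal D_{t-1}\uplus\lambda_tD_t\uplus S_t^+$.
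5. $g_t=\mathtt{learner}(\mathcal D_t)$.

If $P_t^-$ is empty, step 3 and the term $\lambda_tD_t$ are skipped. The original initialization $g_0=\bot$ is the special case in which $g_0$ is always wrong.

## 6 Main result

**Theorem 5.** *Let $\varepsilon\in(0,1)$, $\alpha>0$, $\beta\in(0,1)$ and $\gamma\in(0,1]$. Run Algorithm 1 with*
$$T\ge\frac{\log(2/\varepsilon)}{\beta}+\frac{2\alpha}{\varepsilon}+1
\qquad\text{and}\qquad
k\ge\frac{2\log T+\log n}{\beta\gamma}.$$
*Then $\operatorname{err}(g_T)\le\varepsilon$ with probability at least $1-1/T$.*

The main theorem of Amin et al. has the larger term $2\alpha/(\beta\varepsilon)$ in place of $2\alpha/\varepsilon$, so it follows at once. In particular, $O(\log(2/\varepsilon)/\beta)$ rounds suffice when $\alpha=\varepsilon$.

*Proof sketch.* Suppose that, so far, the labeler has been sent exactly its own mistakes. Its workload has then shrunk geometrically, so the weights $\lambda_t$ have grown geometrically. A prompt's first correct label therefore carries at least a $\beta$ share of that prompt's weight. This is enough for the prompt to pass the filter in the next round with high probability, while a prompt with only wrong labels cannot pass. So the pattern continues.

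After $r$ rounds, all but a $(1-\beta)^r$ fraction of the prompts gain correct weight at least one per round. The total wrong weight never exceeds $\alpha n$. Hence the error is at most $(1-\beta)^r+\alpha/(T-r)$. ∎

### 6.1 Relationship to the Original Proof

Amin et al. condition on the event that no prompt with accuracy at least $\beta$ is sent to the labeler (their Lemma 10, in the arXiv numbering). They then prove four statements by simultaneous induction (Lemma 11), supported by an exact formula for each prompt's accuracy and three other auxiliary facts (Lemmas 6–9). Our identity is implicit in the conclusions of that induction. We make two changes.

First, we take the identity itself as the good event and look at the first round in which it could fail. Before that round, the workloads are nested and shrink geometrically by the definition of a weak labeler, so neither fact needs an inductive proof.

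Second, we do not track how each prompt's accuracy evolves. We bound the wrong weight once, summed over all prompts. This removes the exact formula and the algebra that goes with it, and it is where the factor $1/\beta$ is saved.

The original analysis also assumes, for convenience, that $g_0$ is always wrong and that an LLM returns at most one correct response per prompt. Neither assumption is used here.

## 7 Conclusion & Future Work

The convergence of Algorithm 1 comes down to one fact: sampling from the model and filtering the samples identifies the labeler's mistakes. The proof relies on exact fitting and on a filter with no false positives. It would be useful to find an approximate version of the identity that survives when either assumption is relaxed.

## Appendix A Theoretical Analysis

### A.1 Proof of Theorem 5

Every prompt in $P$ receives a label in round 1. So for $t\ge1$, the probability that $g_t$ answers $x\in P$ correctly is the share of the weight of $x$ in $\mathcal D_t$ that lies on correct labels. Wrong labels come only from the labeler.

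Let $M_t\subseteq P_t^-$ be the set of prompts that the labeler gets wrong in round $t$. By Definition 3, $|M_t|\le(1-\beta)|P_t^-|$.

**Lemma 6.** *With probability at least $1-1/T$, we have $P_{t+1}^-=M_t$ for all $1\le t<T$.*

*Proof.* Fix $t<T$, and condition on any outcome of the first $t$ rounds in which $P_{s+1}^-=M_s$ for all $s<t$. Then each of the sets $P_1^-\supseteq\dots\supseteq P_t^-$ is at most $1-\beta$ times as large as the one before.

If $x\in M_t$, then $x$ was sent to the labeler and mislabeled in every round so far. All its labels are wrong, so $g_t$ is always wrong on $x$, and $x\in P_{t+1}^-$.

If $x\notin M_t$, we claim that $g_t$ is correct on $x$ with probability at least $\beta$. This is clear if $x$ was never sent to the labeler. Otherwise, let $s\le t$ be the last round in which it was sent. Then $x\notin M_s$, either because $s=t$ or because $M_s=P_{s+1}^-$. So $x$ has correct weight at least $\lambda_s$ and wrong weight at most $\lambda_1+\dots+\lambda_{s-1}$. Since $\lambda_j/\lambda_s=|P_s^-|/|P_j^-|\le(1-\beta)^{s-j}$ for $j\le s$, the correct share is at least
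$$\frac{\lambda_s}{\lambda_1+\dots+\lambda_s}\ \ge\ \frac{1}{1+(1-\beta)+(1-\beta)^2+\cdots}\ =\ \beta,$$
as claimed. Each of the $k$ draws for $x$ in round $t+1$ is therefore accepted independently with probability at least $\beta\gamma$. Thus $x\in P_{t+1}^-$ with probability at most $e^{-\beta\gamma k}\le 1/(nT^2)$.

Summing over $x$, the probability that the identity first fails at $t$ is at most $1/T^2$. Summing over $t$ proves the lemma. ∎

*Proof of Theorem 5.* Assume the event of Lemma 6, so that the sets $P_t^-$ are nested and $|P_{t+1}^-|\le(1-\beta)|P_t^-|$. Let $r=\lceil\log(2/\varepsilon)/\beta\rceil$. The hypothesis on $T$ gives $T-r\ge2\alpha/\varepsilon>0$.

Let $w(x)$ be the wrong weight of $x$ in $\mathcal D_T$. The sets $P_t^-$ shrink strictly until they are empty, so the labeler is used in at most $n$ rounds. Each use adds total weight $\alpha$. Hence $\sum_x w(x)\le\alpha n$.

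A prompt $x\notin P_{r+1}^-$ has an accepted response in each of the last $T-r$ rounds. Its total weight is therefore at least $T-r$, and $g_T$ is wrong on it with probability at most $w(x)/(T-r)$. Bounding the error on the remaining prompts by one,
$$\operatorname{err}(g_T)\ \le\ \frac{|P_{r+1}^-|}{n}+\frac1n\sum_{x\notin P_{r+1}^-}\frac{w(x)}{T-r}\ \le\ (1-\beta)^r+\frac{\alpha}{T-r}\ \le\ \frac\varepsilon2+\frac\varepsilon2. \tag{1}$$
∎

## Appendix B Additional Discussion

**Large Prompt Sets.** The prompts outside $P_{r+1}^-$ receive wrong labels only in the first $r$ rounds, so their total wrong weight is also at most $\alpha r$. Using this in (1) gives $\operatorname{err}(g_T)\le\varepsilon/2+\alpha/n$ whenever $T\ge2r$, with the same condition on $k$ and the same probability. So if $n\ge2\alpha/\varepsilon$, then $2\lceil\log(2/\varepsilon)/\beta\rceil$ rounds suffice, and $\alpha$ need not shrink with $\varepsilon$.

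**Reading the Filter.** Taken literally, the filter definition of Amin et al. places a prompt in $P^-$ as soon as *one* of its responses is rejected. Their proof instead treats the $k$ draws separately and places a prompt in $P^-$ only when *all* of them are rejected. Definition 2 follows their proof.

The theorem would be false under the literal reading. Take $P=\{x_1,x_2\}$, $\beta=\gamma=1/2$, a model $g_0$ that is always wrong, and a filter that accepts correct responses with probability exactly $1/2$. Let the labeler be correct on exactly one prompt of each nonempty input, choosing $x_1$ when it is present. Then $x_2$ receives no correct label until some round accepts all $k$ draws for $x_1$. The error therefore stays at least $1/2$ with probability at least $1-T2^{-k}$, which tends to one as $k$ grows.
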